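# A short consistency proof for the generalized N-D MDL with one growing dimension, and the exact rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized N-D minimum description length (MDL) detector of Liu, da Costa, So, Huang and Ye estimates the order of a CANDECOMP/PARAFAC model from the eigenvalues of all unfoldings of a noisy tensor. Its published consistency proof combines a quoted iterated-logarithm rate for sample eigenvalues with a Taylor expansion of the criterion. We give a self-contained proof that uses neither, replacing them with a fourth-moment estimate and an elementary inequality. The setting is that of the original argument: one dimension grows, the noise is white Gaussian, and the non-zero signal eigenvalues stay bounded away from zero and infinity. The proof also corrects the theorem. In this setting, the detector recovers the highest mode rank almost surely if and only if that rank is attained by an unfolding that does not have full rank. Two counterexamples show that neither this condition nor the restriction on the dimensions can simply be omitted.

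## 1. Introduction

The CANDECOMP/PARAFAC (CP) model writes a tensor as a sum of rank-one terms, and is a standard tool in chemometrics, array processing and data analysis [2]. The number of terms must usually be inferred from noisy measurements. Since fitting one model per candidate order is costly, detectors that need only eigenvalues are attractive.

For matrices, the classical detector of this kind is the minimum description length (MDL) rule of Wax and Kailath [3], whose strong consistency was proved by Zhao, Krishnaiah and Bai [4]. Da Costa et al. [5] carried the rule over to tensors by multiplying the eigenvalues of the $n$-mode unfoldings. Liu et al. [1] instead add the eigenvalues of all unfoldings, one unfolding at a time. Their main result [1, Theorem 4.1] states that this *generalized N-D MDL* converges almost surely to the largest rank of an unfolding of the signal, provided that this rank is below the size of the most nearly square unfolding.

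This paper makes two contributions. The first is a simpler proof in the setting of the original argument, that is, with one growing dimension, white Gaussian noise, and non-zero signal eigenvalues bounded away from zero and infinity. We show that the criterion, divided by the logarithm of the sample size, has an explicit limit from which the minimizer can be read off. The second is the exact rank condition for consistency in this setting. The statement in [1] is false if read literally, so some correction is unavoidable. Ours removes only cases in which the detector fails with probability one.

Section 2 fixes the data model, and Section 3 reviews earlier proofs. Section 4 describes the detector and states the theorem. Section 5 gives the counterexamples, and Section 6 concludes. The complete proof is in Appendix A.

## 2. Notations and data model

*Notations:* Matrices are bold capitals and tensors are calligraphic. We write $\mathrm H$ for the conjugate transpose, $\circ$ for the outer product and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues are listed in decreasing order, and "a.s." means almost surely. The symbol $O(\cdot)$ denotes an upper bound only.

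We observe
$$
\mathcal Y=\mathcal X+\mathcal Z\in\mathbb C^{I_1\times\cdots\times I_{N-1}\times T}. \tag{1}
$$
The lengths $I_1,\dots,I_{N-1}$ are fixed, and $T\to\infty$ as new slices are appended. The entries of $\mathcal Z$ are independent and identically distributed (i.i.d.) zero-mean Gaussian variables, real or circular complex, of variance $\sigma^2>0$.

The signal $\mathcal X$ is deterministic. A random signal independent of the noise is covered by conditioning, and Remark 4.3 treats merely uncorrelated signals. The CP structure of $\mathcal X$ plays no part in the proof.

## 3. Existing consistency proofs

The classical route to strong consistency of an order estimator combines the law of the iterated logarithm (LIL) with a Taylor expansion of the likelihood; see [6] and the discussion in [7]. It is the route taken for the matrix MDL in [4].

The closest argument to ours is [1, Appendix A], the only earlier proof for the generalized N-D MDL that we know of. It treats the row counts of the unfoldings as constants. It quotes the rate $O(\sqrt{\log\log Q/Q})$ for the distance between sample and population eigenvalues, where $Q$ is the number of columns. It then excludes underestimation by the arithmetic–geometric mean inequality, and overestimation by a second-order expansion.

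More recently, Nguyen and Hirose [8] proved strong consistency of the Bayesian information criterion in factor analysis by empirical-process localization in covariance space. Their theorem concerns maximized Gaussian likelihoods of i.i.d. vectors. It does not directly apply to a criterion built from sums of eigenvalues of different matrices.

Our proof makes three simplifications.

- We compare with the eigenvalues of the *finite-sample* signal covariance. This matrix already has the right rank, so no population covariance or convergence rate for the signal is needed.
- A logarithmic penalty requires only the accuracy $o(\sqrt{\log T/T})$. A fourth moment gives this, so no LIL is needed.
- The data term is bounded on both sides in terms of one ratio of eigenvalues. This handles underestimation and overestimation together, with no expansion.

The individual tools are classical. Weyl's inequality is a standard way to pass from covariances to eigenvalues (see, e.g., [9]). Applying a maximal inequality along powers of two is a textbook device [10]. Lemma A.2 is an elementary bound in the spirit of Kantorovich's inequality. The idea of tracking the running maximum of the ranks through the algorithm comes from [1].

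## 4. The multilinear detector and its consistency

### 4.1. Generalized matrix unfolding

Splitting the $N$ modes into two non-empty groups turns a tensor into a matrix, which we orient to have no more rows than columns. There are $K=2^{N-1}-1$ such unfoldings. Denote those of $\mathcal Y$ and $\mathcal X$ by $\mathbf Y^{(k)},\mathbf X^{(k)}\in\mathbb C^{P_k\times Q_k}$, ordered so that $P_1\ge\cdots\ge P_K$, with ties resolved in any fixed way.

Once $T>I_1\cdots I_{N-1}$, the last mode always belongs to the columns. The $P_k$ are then constant, and
$$
P_1=I_1\cdots I_{N-1},\qquad Q_k=TP_1/P_k. \tag{2}
$$
In particular, the sample size $Q=Q_1$ of [1] equals $T$. Conversely, $P_1$ is always at least the second largest dimension length, so constant row counts allow only one dimension to grow.

Let $\ell_{i,k}$ and $\lambda_{i,k}$, $1\le i\le P_k$, be the eigenvalues of $\mathbf Y^{(k)}\mathbf Y^{(k)\mathrm H}/Q_k$ and $\mathbf X^{(k)}\mathbf X^{(k)\mathrm H}/Q_k$, respectively. Both depend on $T$.

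### 4.2. Generalized N-D MDL

For positive $x_1,\dots,x_p$ with arithmetic mean $a$, put
$$
G(x_1,\dots,x_p)=\sum_{i=1}^p\log\frac a{x_i}.
$$
The global eigenvalues and the criterion of step $k$ are
$$
g_{i,k}=\ell_{i,1}+\cdots+\ell_{i,k},\qquad 1\le i\le P_k, \tag{3}
$$
$$
\mathrm{MDL}_k(r)=Q_k\,G(g_{r+1,k},\dots,g_{P_k,k})+\tfrac12\,r(2P_k-r)\log Q_k. \tag{4}
$$
Step $k$ computes a minimizer $\hat R^{(k)}$ of (4) over $r\in\{0,\dots,P_k-1\}$.

**Algorithm 1** ([1, Algorithm 2]).

1. Run step 1.
2. For $k=2,\dots,K$, run step $k$ if $\hat R^{(k-1)}<P_k$, and otherwise leave the loop.
3. Return the last computed estimate, denoted by $\hat R$.

### 4.3. Consistency

The rank of $\mathbf X^{(k)}$ is bounded and non-decreasing in $T$, hence eventually constant. Using these final values, define
$$
\rho_k=\max_{j\le k}\operatorname{rank}\mathbf X^{(j)},\qquad \rho=\rho_K .
$$
The number $\rho$ is the *highest mode rank* of $\mathcal X$.

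**Theorem 4.1.** *In the model (1), suppose that $\rho\le P_1-1$, and that there are constants $0<c\le C$ such that*
$$
\text{for all large } T,\ \text{every non-zero } \lambda_{i,k} \text{ lies in } [c,C]. \tag{5}
$$
*If*
$$
\operatorname{rank}\mathbf X^{(j)}=\rho<P_j\quad\text{for some } j, \tag{6}
$$
*then a.s. $\hat R=\rho$ for all large $T$. If (6) fails, then a.s. $\hat R<\rho$ for all large $T$.*

See Appendix A for the proof.

**Remark 4.1.** Condition (6) is exactly the hypothesis $\rho\le P_1-1$ of [1] when $\mathbf X^{(1)}$ has the highest rank. It also follows from that hypothesis whenever $\rho$ is none of $P_2,\dots,P_K$. The proof in [1] uses (6) tacitly, since it takes $\rho_k$ to be one of the candidates $0,\dots,P_k-1$ at each step that is run.

**Remark 4.2.** Assumption (5) replaces the fixed population eigenvalues of [1, Eq. (A.5)], and does not require convergence. It holds a.s. for i.i.d. or stationary ergodic signal slices of finite power. Indeed, $\mathbf X^{(k)}\mathbf X^{(k)\mathrm H}/Q_k$ then converges to its mean, and a.s. vanishes on the kernel of that mean. Its non-zero eigenvalues therefore have positive limits.

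**Remark 4.3.** With the LIL in place of the fourth-moment estimate, the same proof gives two variants. In both, the sum $S_T$ in Lemma A.1 is $O(\sqrt{T\log\log T})$ a.s.

- As observed in [1], $\frac12\log Q_k$ may be replaced by any positive $f(Q_k)$ with $\log\log Q=o(f(Q))$ and $f(Q)=o(Q)$. Here $S_T$ is a centered i.i.d. sum plus a sum of independent centered Gaussians of total variance $O(T)$. The LILs for i.i.d. sums and for Brownian motion [10] bound the two parts, and (A.3) is then normalized by $2f(Q_k)$.
- The signal and noise may be merely uncorrelated, if the pairs of signal and noise slices are i.i.d. with finite fourth moments. Here $S_T$ is itself a centered i.i.d. sum with finite variance.

## 5. Two scenarios in which the detector fails

Both examples satisfy (5) and the stated hypotheses of [1, Theorem 4.1], namely $\rho\le P_1-1$ and $Q_1\to\infty$. Neither is used in the proof of Theorem 4.1.

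### 5.1. Highest rank attained only at full rank

Let $\mathcal X=(\mathbf e_1\circ\mathbf e_1+\mathbf e_2\circ\mathbf e_2)\circ\mathbf 1$ be the $2\times2\times T$ tensor whose slices all equal the identity matrix. The row counts are $(4,2,2)$ and the ranks are $(1,2,2)$, so $\rho=2\le P_1-1$. The non-zero $\lambda_{i,k}$ equal $2$ or $1/2$.

By (A.3), step 1 eventually returns $1$. Step 2 is then run, and from there on the only candidates are $0$ and $1$. Thus a.s. $\hat R<\rho$ for all large $T$.

### 5.2. Two growing dimensions

Let $\mathcal X=0$ have size $2\times n\times n$, with $\sigma=1$ and $n\to\infty$. Then $\rho=0$, $P_1=P_2=n$, $Q_1=Q_2=2n$, $P_3=2$ and $Q_3=n^2$. An early exit returns at least $2$, so $\hat R=0$ requires
$$
\mathrm{MDL}_3(0)\le \mathrm{MDL}_3(1)=3\log n .
$$
Write $u=g_{1,3}$ and $v=g_{2,3}$. Since $u-v\ge\ell_{1,1}-\ell_{2,1}$,
$$
\mathrm{MDL}_3(0)=-n^2\log\left(1-\frac{(u-v)^2}{(u+v)^2}\right)\ge n^2\,\frac{(\ell_{1,1}-\ell_{2,1})^2}{(u+v)^2}.
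$$

We use the joint Tracy–Widom limit [11, Theorem 1]. For an $n\times2n$ standard Gaussian matrix $\mathbf W$, the two largest eigenvalues of $\mathbf W\mathbf W^{\mathrm H}/(2n)$, centered at a common bounded sequence and multiplied by $n^{2/3}$, converge jointly in law to a pair of a.s. distinct variables.

This applies to $\mathbf Y^{(1)}$ and $\mathbf Y^{(2)}$, while $\ell_{1,3}+\ell_{2,3}$ has mean $2$. Hence $u+v$ is bounded in probability, and $n^{2/3}(\ell_{1,1}-\ell_{2,1})$ has an a.s. positive limit in law. It follows that $\mathrm{MDL}_3(0)/\log n\to\infty$ in probability, so $\Pr(\hat R=\rho)\to0$.

## 6. Conclusion

With one growing dimension, white Gaussian noise and the signal assumption (5), the generalized N-D MDL is strongly consistent exactly under the rank condition (6). The proof needs only a fourth-moment bound and an inequality between means. The condition $Q_1\to\infty$ alone does not suffice when several dimensions grow. We have not determined which of those growth regimes preserve consistency.

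## Appendix A. Proof of Theorem 4.1

Besides the Borel–Cantelli lemma, we use two textbook facts.

- *The Kolmogorov–Doob inequality* [10]: partial sums $S_T$ of independent centered real variables satisfy $\Pr(\max_{T\le M}|S_T|\ge x)\le \mathbb E S_M^4/x^4$ for $x>0$.
- *Weyl's inequality* [12]: the $i$th eigenvalues of Hermitian matrices $\mathbf A$ and $\mathbf B$ differ by at most $\|\mathbf A-\mathbf B\|_F$.

Put $\delta_T=\sqrt{(\log T)/T}$.

**Lemma A.1.** *Under (5), a.s. $\ell_{i,k}=\sigma^2+\lambda_{i,k}+o(\delta_T)$ for all $i$ and $k$.*

**Proof.** Fix $k$. Let $\mathbf X_t$ and $\mathbf Z_t$ be the blocks of columns that slice $t$ contributes to the $k$th unfoldings of $\mathcal X$ and $\mathcal Z$. Then
$$
\mathbf Y^{(k)}\mathbf Y^{(k)\mathrm H}-\mathbf X^{(k)}\mathbf X^{(k)\mathrm H}-Q_k\sigma^2\mathbf I
=\sum_{t=1}^T\left(\mathbf X_t\mathbf Z_t^{\mathrm H}+\mathbf Z_t\mathbf X_t^{\mathrm H}+\mathbf Z_t\mathbf Z_t^{\mathrm H}-\mathbb E\,\mathbf Z_t\mathbf Z_t^{\mathrm H}\right). \tag{A.1}
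$$
Let $S_T=\sum_{t\le T}\xi_t$ be the real or imaginary part of one entry of this sum. The $\xi_t$ are independent and centered, and $(\mathbb E\xi_t^4)^{1/2}=O(1+\|\mathbf X_t\|_F^2)$ uniformly in $t$. By (5), $\sum_{t\le T}\|\mathbf X_t\|_F^2=Q_k\sum_i\lambda_{i,k}=O(T)$. Therefore
$$
\mathbb ES_T^4=\sum_t\mathbb E\xi_t^4+3\sum_{s\ne t}\mathbb E\xi_s^2\,\mathbb E\xi_t^2\le3\Big(\sum_t(\mathbb E\xi_t^4)^{1/2}\Big)^2=O(T^2).
$$
For each rational $\varepsilon>0$, the maximal inequality now gives
$$
\Pr\Big(\max_{T\le2^n}|S_T|\ge\varepsilon\sqrt{n2^n}\Big)=O(n^{-2}),
$$
which is summable. Applying Borel–Cantelli and taking $2^{n-1}<T\le2^n$, we get $S_T=o(\sqrt{T\log T})$ a.s. Divide (A.1) by $Q_k\ge T$ and apply Weyl's inequality. ∎

**Lemma A.2.** *If $x_1\ge\cdots\ge x_p>0$ and $\kappa=x_1/x_p$, then*
$$
\log\frac{(1+\kappa)^2}{4\kappa}\le G(x_1,\dots,x_p)\le p(\kappa-1)^2. \tag{A.2}
$$

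**Proof.** The case $p=1$ is trivial. Otherwise, replace both $x_1$ and $x_p$ by their average. This preserves the mean $a$ and multiplies the product by $(1+\kappa)^2/(4\kappa)$. The new product is at most $a^p$, which gives the lower bound. For the upper bound, $\log y\le y-1$ and $\sum_i(x_i/a-1)=0$ give
$$
G\le\sum_i\Big(\frac a{x_i}+\frac{x_i}a-2\Big)=\sum_i\frac{(a-x_i)^2}{ax_i}\le p(\kappa-1)^2.\qquad∎
$$

**Proof of Theorem 4.1.** Fix an outcome for which Lemma A.1 holds. The rest of the argument is deterministic.

*1) One step.* Suppose that $\rho_k<P_k$. The sum $\lambda_{i,1}+\cdots+\lambda_{i,k}$ is zero for $i>\rho_k$, and at least $c$ for $i\le\rho_k$. By Lemma A.1, the ratio $\kappa=g_{r+1,k}/g_{P_k,k}$ therefore satisfies
$$
\kappa=1+o(\delta_T)\ \text{ if } r\ge\rho_k,\qquad \liminf_{T\to\infty}\kappa\ge1+\frac c{k\sigma^2}\ \text{ if } r<\rho_k .
$$
Recall that $Q_k$ is a constant multiple of $T$. By (A.2), the data term $Q_kG$ in (4) is $o(\log T)$ in the first case, and eventually at least a positive multiple of $T$ in the second. Hence
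$$
\frac{\mathrm{MDL}_k(r)}{\log Q_k}\longrightarrow
\begin{cases}
+\infty, & r<\rho_k,\\[2pt]
\tfrac12\,r(2P_k-r), & \rho_k\le r<P_k.
\end{cases} \tag{A.3}
$$
There are finitely many candidates, and $r(2P_k-r)$ is strictly increasing on them. So $\hat R^{(k)}=\rho_k$ for all large $T$.

*2) The sequence of steps.* Let $m$ be the last index with $\rho_m<P_m$. It exists because $\rho_1\le\rho<P_1$. For $k\le m$ we have $\rho_k\le\rho_m<P_m\le P_k$. So for large $T$, steps $1,\dots,m$ are all run, and they return $\rho_1,\dots,\rho_m$.

If (6) holds, then $\rho_j=\rho<P_j$, so $j\le m$ and $\rho_m=\rho$. Either $m=K$, or $\rho=\rho_{m+1}\ge P_{m+1}$ and the loop is left. In both cases $\hat R=\rho$.

If (6) fails, then no index $j\le m$ attains the rank $\rho$. So $\rho_m<\rho$ and a later index attains it, which gives $\rho\le P_{m+1}\le\rho_{m+1}\le\rho$. Thus $\rho_m<P_{m+1}=\rho$, and step $m+1$ is run. That step and all later ones return at most $P_{m+1}-1$, so $\hat R<\rho$. ∎
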